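\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{float,algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem*{maintheorem}{Main Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Id}{I}
\newcommand{\DT}{\mathrm{DT}}
\newcommand{\SEP}{\mathrm{SEP}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\langle #2|}

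\title{Adaptive Local Measurements Lose Only $\sqrt{3/2}$ per Party\\ in Hilbert--Schmidt Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
How much of the difference between two mixed states survives when $n$ parties measure locally? We show that adaptive local measurements, made in a fixed order, achieve $\ell_1$ distance at least $(2/3)^{(n-1)/2}$ times the Hilbert--Schmidt distance. This holds for all states and all finite local dimensions, and no separable measurement improves the guarantee by more than an absolute constant. As a consequence, we determine the radius of the largest ball of fully separable operators around the identity to within a factor $2\sqrt2$, in all local dimensions. This was previously known for qubits.

We also give three constructions. The first shows that optimal data hiding in $n$ qubits has bias $3^{-n/2}$, up to a factor $O(\sqrt{n\log n})$. The second answers a data-hiding question of Lancien and Winter for any even number of parties of equal dimension. The third shows that a Haar-random $n$-qubit state mixed with white noise stays entangled down to weight $5^{-n/2}$, up to polynomial factors. This is exponentially below the GHZ threshold.
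\end{abstract}

\section{Introduction}
Gupta, He, and O'Donnell~\cite{GHO25} proved that adaptive single-qubit measurements can tell any \emph{pure} $n$-qubit state from any distant state using $O(n)$ copies, answering a question of Huang, Preskill, and Soleimanifar~\cite{HPS24}. Their method is to choose each basis so that two relevant vectors stay in balance. For \emph{mixed} states no such theorem can hold, because of quantum data hiding~\cite{TDL01}: orthogonal states may look almost identical to every local measurement. The question for mixed states is therefore how much must be lost, and whether balancing is still the right strategy.

To state it formally, let $n$ parties share $\C^{d_1}\otimes\dots\otimes\C^{d_n}$, where every $d_i\ge2$, and put $D=d_1\cdots d_n$. For a POVM $\mathcal M=\{M_\ell\}$ and an operator $X$, write
\[
  \|X\|_{\mathcal M}\coloneqq\sum_\ell|\Tr(M_\ell X)|.
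\]
When $X=\rho-\sigma$, this is the $\ell_1$ distance between the two outcome distributions. Let $\|X\|_\DT$ be its supremum over \emph{decision tree (DT) measurements}, in which parties $1,\dots,n$ measure once each, in that order, knowing the earlier outcomes. Let $\|X\|_\SEP$ be its supremum over \emph{separable} POVMs, whose elements are nonnegative combinations of product states. Every protocol using local operations and classical communication (LOCC) is separable, so
\[
  \|X\|_\DT\le\|X\|_{\mathrm{LOCC}}\le\|X\|_\SEP\le\|X\|_1 .
\]

The trace norm $\|X\|_1$ is out of reach even for two parties of large dimension. The standard dimension-free benchmark is instead the Hilbert--Schmidt norm $\|X\|_2$~\cite{MWW09}. Lancien and Winter~\cite{LW13} showed that local measurements achieve $18^{-n/2}\|X\|_2$. Separable measurements achieve $2^{1-n/2}\|X\|_2$ for Hermitian $X$~\cite{GB03,LW13}. Gurvits and Barnum~\cite{GB05} improved the separable exponent to $(2/3)^{n/2}$ for qubits, but their improvement vanishes as the local dimension grows. Moreover, a separable measurement need not be implementable locally.

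We find the optimal rate. It is the same in all local dimensions, and it is the same for the weakest and the strongest of these classes.

\begin{maintheorem}
For all finite local dimensions and every operator $X$, there is a DT measurement $\mathcal T$ with
\begin{equation}\label{eq:main}
  \|X\|_{\mathcal T}\ \ge\ (2/3)^{(n-1)/2}\,\|X\|_2 .
\end{equation}
Parties holding a qubit measure in orthonormal bases, while other parties may use rank-one POVMs. Moreover, for all $n\ge2$ and all local dimensions:
\begin{itemize}
  \item some nonzero (non-Hermitian) $X$ has $\|X\|_\DT=(2/3)^{(n-1)/2}\|X\|_2$;
  \item some states $\rho\ne\sigma$ have $\|\rho-\sigma\|_\SEP\le2\sqrt2\,(2/3)^{(n-1)/2}\|\rho-\sigma\|_2$.
\end{itemize}
\end{maintheorem}

By duality we obtain an estimator for every observable, and the size of the separable ball.

\begin{corollary}\label{cor:dual}
For all $n\ge2$ and all finite local dimensions, the following hold.
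\begin{enumerate}
  \item[(a)] For every Hermitian $O$, a randomized DT measurement of one copy of an unknown state $\rho$ yields an unbiased estimator of $\Tr(O\rho)$ of magnitude at most $(3/2)^{(n-1)/2}\|O\|_2$.
  \item[(b)] Let $R$ be the largest number such that $\Id+O$ is fully separable for all Hermitian $O$ with $\|O\|_2\le R$. Then $(2/3)^{(n-1)/2}\le R\le2\sqrt2\,(2/3)^{(n-1)/2}$.
\end{enumerate}
\end{corollary}

For qubits, part (b) is known, with better constants, from Gurvits and Barnum~\cite{GB05} and Hildebrand~\cite{Hil07}. What is new is that larger parties do not shrink the ball by more than a constant factor.

Next consider data hiding. Since $\|X\|_1\le\sqrt D\,\|X\|_2$, the best hiding bias for a fixed number of parties is at least of order $D^{-1/2}$. Lancien and Winter~\cite[Sec.~V]{LW13} asked whether many parties can hide exponentially better, with bias $O(\alpha^n/\sqrt D)$ for an absolute constant $\alpha<1$. We show that they can, for even $n$ and equal local dimensions. For qubits we find the exact exponent.

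\begin{theorem}\label{thm:hiding}
\leavevmode
\begin{enumerate}
  \item[(a)] All $n$-qubit states satisfy $\|\rho-\sigma\|_\DT\ge3^{-n/2}\|\rho-\sigma\|_1$. There are orthogonal $n$-qubit states with
  \[
    \|\rho-\sigma\|_\SEP\le13\sqrt{n\ln(9n)}\;3^{-n/2}\,\|\rho-\sigma\|_1 .
  \]
  \item[(b)] For every even $n$ and every $d\ge2$, there are orthogonal states on $(\C^d)^{\otimes n}$ with
  \[
    \|\rho-\sigma\|_\SEP\le40\sqrt{n\ln(9n)}\;\frac{(19/20)^{n/2}}{\sqrt D}\,\|\rho-\sigma\|_1 .
  \]
\end{enumerate}
\end{theorem}

Finally, we return to pure targets. One way to make the test of~\cite{GHO25} tolerant would be to make its acceptance probability an exact affine function of the fidelity. This is tied to the question, raised by Braunstein et al.~\cite{BCJ99} for NMR computing, of when a \emph{pseudopure} state can be entangled. For an $n$-qubit pure state $\psi$, let $p^*(\psi)$ be the largest $p\in[0,1]$ for which
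\[
  \rho_p\coloneqq(1-p)\,\Id/2^n+p\,\ketbra\psi\psi
\]
is fully separable. The GHZ state has $p^*=1/(1+2^{n-1})$~\cite{DCT99}, and every state has $p^*=\Omega(6^{-n/2})$~\cite{GB05}. We show that $2^{-n}$ is not the right scale, even for typical states.

\begin{theorem}\label{thm:pure}
\leavevmode
\begin{enumerate}
  \item[(a)] With probability $1-o(1)$, a Haar-random $n$-qubit state has $n^{-1}5^{-n/2}\le p^*(\psi)\le n^2\,5^{-n/2}$.
  \item[(b)] Some $n$-qubit state has $p^*(\psi)=O(n\log n)\cdot(3+\sqrt5)^{-n/2}$.
\end{enumerate}
\end{theorem}

It follows that for almost every $\psi$, a separable single-copy test that accepts every $\rho$ with probability exactly $a+b\bra\psi\rho\ket\psi$ must have $|b|\le2n^2(4/5)^{n/2}$; see Remark~\ref{rem:affine}. We prove \eqref{eq:main} in Section~\ref{sec:alg} and give all constructions in Section~\ref{sec:lower}.

\paragraph{Techniques and earlier work.}
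Removing one party at a time while tracking a Hilbert--Schmidt norm is the scheme of Gurvits and Barnum~\cite{GB03,GB05}. Our qubit step is a vector-valued form of the balancing step of~\cite{GHO25}; see also~\cite{WSHV00}. The new ingredient is a sharp step in arbitrary dimension, proved by testing a dual certificate on phase states. Gaussian operators with small values on product states are a standard tool in the geometry of entanglement~\cite{AS06}, as is the swap operator in data hiding~\cite{LW13}.

\paragraph{Future directions.}
Our guarantees decay exponentially in $n$, as they must for arbitrary mixed states. We do not obtain polynomial-copy certification for any class of mixed states, including those of low rank. Our lower bound for pure targets concerns exactly affine tests only.

Two exponents remain open. For even $d\ge4$ and even $n$, our proofs place the optimal hiding bias between $(2/3)^{n/2}D^{-1/2}$ and $(4/5)^{n/4}D^{-1/2}$, up to polynomial factors in $n$. Which rate is correct? Likewise, is $\min_\psi p^*(\psi)$ governed by $3+\sqrt5\approx5.24$, by $6$, or by something in between?

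\section{The Algorithm}\label{sec:alg}

This section proves \eqref{eq:main} and the positive parts of Corollary~\ref{cor:dual}.

\subsection{DT Measurements}

\begin{definition}
A \emph{rank-one POVM} on $\C^d$ is a finite list of vectors $v_\ell$ with $\sum_\ell\ketbra{v_\ell}{v_\ell}=\Id$. A \emph{DT measurement} is a tree of depth $n$ in which the edges leaving each node at depth $i-1$ are labeled by a rank-one POVM on $\C^{d_i}$. The POVM element of a leaf is the tensor product of the operators $\ketbra{v_\ell}{v_\ell}$ on its path.
\end{definition}

If all parties are qubits and all POVMs are orthonormal bases, this is a DT basis in the sense of~\cite{GHO25}.

When one party obtains an outcome, the others are left with an operator. We treat that operator simply as a vector in a Hilbert space.

\begin{definition}
Let $\Phi$ be a linear map from $d\times d$ complex matrices to a finite-dimensional Hilbert space. Define
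\[
  \|\Phi\|_2^2\coloneqq\sum_{j,k}\|\Phi(\ketbra jk)\|^2,
  \qquad
  \val(\Phi)\coloneqq\sup_{\{v_\ell\}}\sum_\ell\|\Phi(\ketbra{v_\ell}{v_\ell})\|,
\]
where the supremum is over rank-one POVMs. The first quantity is unchanged if the $\ketbra jk$ are replaced by any other orthonormal basis of matrices.
\end{definition}

\subsection{Our Algorithm and Its Key Step}

The analysis rests on one inequality.

\begin{theorem}\label{thm:step}
For every $d$ and every $\Phi$, some rank-one POVM with at most $d^2+1$ outcomes satisfies
\[
  \sum_\ell\|\Phi(\ketbra{v_\ell}{v_\ell})\|\ \ge\ \sqrt{2/3}\;\|\Phi\|_2 .
\]
If $d=2$, the POVM can be taken to be an orthonormal basis.
\end{theorem}

We prove it in Section~\ref{sec:step}. Given it, the measurement is greedy.

\begin{algorithm}[H]
\textbf{Input:} A classical description of $X$, and one copy of an $n$-party state.\\
\textbf{Output:} An outcome string $x$.
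\begin{algorithmic}[1]
\State Let $x$ be the empty string, and set $X_x\coloneqq X$.
\For{$i=1,\dots,n-1$}
  \State Define $\Phi_x(A)\coloneqq\Tr_i[(A\otimes\Id)X_x]$, with the Hilbert--Schmidt norm on its values.
  \State \textbf{Measure} party $i$ with the POVM that Theorem~\ref{thm:step} gives for $\Phi_x$, obtaining $\ell$.
  \State Set $X_{x\ell}\coloneqq\Phi_x(\ketbra{v_\ell}{v_\ell})$, and append $\ell$ to $x$.
\EndFor
\State Write $X_x=U|X_x|$ with $U$ unitary. \textbf{Measure} party $n$ in an eigenbasis of $U$, and append the outcome to $x$.
\end{algorithmic}
\caption{\textsc{Distinguish}$(X)$}
\end{algorithm}

We make no claim about the classical cost of computing these measurements.

\begin{proof}[Proof of \eqref{eq:main}]
Let $S_i\coloneqq\sum_{|x|=i}\|X_x\|_2$. The operators $\Phi_x(\ketbra jk)$ are the blocks of $X_x$, so $\|\Phi_x\|_2=\|X_x\|_2$. Theorem~\ref{thm:step} therefore gives $S_i\ge\sqrt{2/3}\,S_{i-1}$, and so $S_{n-1}\ge(2/3)^{(n-1)/2}\|X\|_2$.

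The last party loses nothing. If $\{u_\ell\}$ is an orthonormal eigenbasis of $U$, then
\[
  \sum_\ell|\bra{u_\ell}X_x\ket{u_\ell}|\ \ge\ |\Tr(U^\dagger X_x)|=\|X_x\|_1\ \ge\ \|X_x\|_2 .
\]
Summing over $x$ gives $\|X\|_{\mathcal T}\ge S_{n-1}$.
\end{proof}

\subsection{Analysis of the Step (Proof of Theorem~\ref{thm:step})}\label{sec:step}

We begin with qubits. Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. Put $\phi_0\coloneqq\Phi(\Id)$, and $\phi_b\coloneqq\Phi(b\cdot\sigma)$ for $b\in\R^3$. Measuring along a unit Bloch vector $b$ achieves
\[
  V(b)\coloneqq\tfrac12\|\phi_0+\phi_b\|+\tfrac12\|\phi_0-\phi_b\|.
\]
The map $b\mapsto\operatorname{Re}\langle\phi_0,\phi_b\rangle$ is linear. Hence there is an orthonormal frame $b_1,b_2,b_3$ such that it vanishes on $b_1$ and $b_2$. Along these two axes the outcomes are balanced, and $V(b_j)^2=\|\phi_0\|^2+\|\phi_{b_j}\|^2$. Along the third, the triangle inequality gives $V(b_3)\ge\|\phi_{b_3}\|$. Thus
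\[
  \sum_{j=1}^3V(b_j)^2\ \ge\ \|\phi_0\|^2+\sum_{j=1}^3\|\phi_{b_j}\|^2=2\|\Phi\|_2^2,
\]
and one of the three bases works.

In higher dimension we argue through a dual certificate.

\begin{lemma}\label{lem:dual}
The supremum $\val(\Phi)$ is attained with at most $d^2+1$ outcomes. There is a matrix $W\succeq0$ with $\Tr W=\val(\Phi)$ such that
\begin{equation}\label{eq:major}
  \|\Phi(\ketbra vv)\|\le\bra vW\ket v\qquad\text{for all }v\in\C^d .
\end{equation}
\end{lemma}

\begin{proof}
For $M\succeq0$, let $g(M)$ be the supremum of $\sum_\ell\|\Phi(\ketbra{v_\ell}{v_\ell})\|$ over finite decompositions $M=\sum_\ell\ketbra{v_\ell}{v_\ell}$. Then $g(\Id)=\val(\Phi)$.

The pairs $(\ketbra vv,\|\Phi(\ketbra vv)\|)$ with $\|v\|=1$ form a compact subset of a real affine space of dimension $d^2$. The number $g(\Id)/d$ is the largest height of their convex hull above $\Id/d$. Compactness and Carath\'eodory's theorem give the first claim.

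The function $g$ is finite, positively homogeneous, and superadditive, so it is concave. It therefore has a Hermitian supergradient $W$ at the interior point $\Id$:
\[
  g(M)\le g(\Id)+\Tr\bigl(W(M-\Id)\bigr).
\]
Taking $M=0$ and $M=2\Id$ shows that $\Tr W=g(\Id)$. Hence $g(M)\le\Tr(WM)$ for all $M\succeq0$. Taking $M=\ketbra vv$ gives \eqref{eq:major}, which implies $W\succeq0$.
\end{proof}

\begin{claim}\label{claim:vectors}
If vectors $x_1,\dots,x_d$ in a Hilbert space have $\sum_j\|x_j\|=s$, then
\[
  \sum_j\|x_j\|^2-\Bigl\|\sum_jx_j\Bigr\|^2\le s^2/2 .
\]
\end{claim}

\begin{proof}
Let $m\coloneqq\max_j\|x_j\|$. If $m\le s/2$, then $\sum_j\|x_j\|^2\le ms\le s^2/2$. Otherwise $\|\sum_jx_j\|\ge2m-s>0$, and the left side is at most
\[
  m^2+(s-m)^2-(2m-s)^2=2m(s-m)\le s^2/2 .\qedhere
\]
\end{proof}

Now let $W$ be as in Lemma~\ref{lem:dual}, and put $t\coloneqq\Tr W=\val(\Phi)$. Work in an eigenbasis $\{\ket j\}$ of $W$, and write $\phi_{jk}\coloneqq\Phi(\ketbra jk)$. We apply \eqref{eq:major} to two kinds of vectors.

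First, the basis vectors give $\sum_j\|\phi_{jj}\|\le t$.

Second, take an unnormalized phase state $v=\sum_j\omega_j\ket j$, with independent uniform phases $\omega_j$. Every such $v$ has $\bra vW\ket v=t$. The functions $\omega_j\overline{\omega_k}$ with $j\ne k$ are orthonormal and have mean zero, so
\[
  t^2\ \ge\ \E_\omega\|\Phi(\ketbra vv)\|^2=\Bigl\|\sum_j\phi_{jj}\Bigr\|^2+\sum_{j\ne k}\|\phi_{jk}\|^2 .
\]

Combining the two bounds with Claim~\ref{claim:vectors},
\[
  \|\Phi\|_2^2\ \le\ t^2+\sum_j\|\phi_{jj}\|^2-\Bigl\|\sum_j\phi_{jj}\Bigr\|^2\ \le\ \tfrac32\,t^2 .
\]
This completes the proof of Theorem~\ref{thm:step}.

\subsection{Estimators and the Separable Ball}\label{sec:dual}

Let $c\coloneqq(2/3)^{(n-1)/2}$. Consider the operators $\sum_xs_xM_x$, where $s_x\in\{\pm1\}$ and $\{M_x\}$ is a DT measurement with at most $d_i^2+1$ outcomes at each node of party $i$. Their convex hull $\mathcal K$ is compact.

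We claim that $\mathcal K$ contains every Hermitian $O$ with $\|O\|_2\le c$. If not, some Hermitian $X$ strictly separates $O$ from $\mathcal K$. Then \eqref{eq:main} gives the contradiction
\[
  \Tr(OX)>\max_{K\in\mathcal K}\Tr(KX)\ \ge\ c\|X\|_2\ \ge\ \Tr(OX).
\]

So $O=\E\sum_xs_xM_x$ for some random choice of DT measurement and signs. Performing that measurement and reporting $s_x$ estimates $\Tr(O\rho)$ without bias, and rescaling proves Corollary~\ref{cor:dual}(a). Also $\Id+O=\E\sum_x(1+s_x)M_x$ is fully separable, which gives $R\ge c$. The upper bound on $R$ is proved in Section~\ref{sec:chain}.

\section{Lower Bounds}\label{sec:lower}

All our constructions are operators that are small on product states. Define
\[
  w(X)\coloneqq\max\bigl\{|\bra zX\ket z| : z\text{ is a unit product vector}\bigr\}.
\]

\begin{claim}\label{claim:witness}
If $|\bra zX\ket z|\le\bra zW\ket z$ for all product vectors $z$, then $\|X\|_\SEP\le\Tr W$. In particular, $\|X\|_\SEP\le D\,w(X)$.
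\end{claim}

\begin{proof}
Every element of a separable POVM satisfies $|\Tr(M_\ell X)|\le\Tr(M_\ell W)$. Sum over $\ell$.
\end{proof}

\begin{claim}\label{claim:net}
There is a set $\mathcal N$ of at most $(9m)^{2qm}$ unit product vectors in $(\C^q)^{\otimes m}$ such that $w(X)\le2\max_{z\in\mathcal N}|\bra zX\ket z|$ for every operator $X$.
\end{claim}

\begin{proof}
In each factor, take a $\frac1{4m}$-net of the unit sphere with at most $(1+8m)^{2q}$ points. Moving one factor of $z$ to the net changes its projector by at most $\frac1{2m}$ in trace norm. This changes $\bra zX\ket z$ by at most $w(X)/(2m)$. Now start from a maximizer and move all $m$ factors in turn.
\end{proof}

We will also use the fact that every nonzero traceless Hermitian operator is a multiple of $\rho-\sigma$ for two orthogonal states $\rho,\sigma$.

\subsection{The Extremal Operator}\label{sec:chain}

Here we prove the optimality statements in the Main Theorem and Corollary~\ref{cor:dual}. Hildebrand~\cite{Hil07} gave qubit examples with the same exponent for the separable ball. We include a short example that also gives equality in \eqref{eq:main}.

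On $n\ge2$ qubits, define
\[
  X\coloneqq\sum_{a\in\{1,2,3\}^{n-1}}\sigma_{a_1}\otimes\dots\otimes\sigma_{a_{n-1}}\otimes\bigl(\sigma_{a_{n-1}}\cdots\sigma_{a_1}\ketbra00\bigr).
\]
Its terms are orthogonal, so $\|X\|_2^2=6^{n-1}$. Project the first $n-1$ qubits on pure states with Bloch vectors $b_1,\dots,b_{n-1}$. What remains is
\[
  (b_{n-1}\cdot\sigma)\cdots(b_1\cdot\sigma)\ketbra00 ,
\]
which has trace norm $1$ because each $b_i\cdot\sigma$ is unitary. The traces of the elements of a qubit POVM sum to $2$. Therefore
\[
  \|X\|_\DT\le2^{n-1}=(2/3)^{(n-1)/2}\|X\|_2,\qquad\text{and}\qquad w(X)\le1 .
\]

Write $X=Y_1+\mathrm iY_2$ with $Y_1,Y_2$ Hermitian. One of the two, call it $Y$, has $\|Y\|_2^2\ge6^{n-1}/2$. It is traceless and $w(Y)\le1$. By Claim~\ref{claim:witness},
\[
  \frac{\|Y\|_\SEP}{\|Y\|_2}\le\frac{2^n}{\|Y\|_2}\le2\sqrt2\,(2/3)^{(n-1)/2}.
\]
Furthermore, $\Id+Y$ is nonnegative on product vectors, while $\Tr[(\Id+Y)(\Id-tY)]=2^n-t\|Y\|_2^2$. So for $t>0$, the operator $\Id-tY$ is not separable once $\|tY\|_2>2^n/\|Y\|_2$. This is the claimed upper bound on $R$.

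For larger local dimensions, choose a two-dimensional subspace at each party, and extend $X$, $Y$, and $\Id+Y$ by zero. Projecting on these subspaces maps product vectors to product vectors and POVMs to POVMs. Hence the same bounds hold.

\subsection{The Hiding States}

Let $\Gamma$ denote the transpose of the second qubit in every factor of $(\C^2\otimes\C^2)^{\otimes m}$.

\begin{lemma}\label{lem:gauss}
For all $q\ge2$ and $m\ge1$, there is a traceless Hermitian $G$ on the $m$-party space $(\C^q)^{\otimes m}$ with $w(G)\le1$ and
\[
  \|G\|_1\ \ge\ \frac{q^m(q+1)^{m/2}}{9\sqrt{qm\ln(9m)}} .
\]
For $q=4$, the same statement holds with $\|G^\Gamma\|_1$ in place of $\|G\|_1$.
\end{lemma}

\begin{proof}
Take traceless Hermitian matrices $P_1,\dots,P_{q^2-1}$ on $\C^q$ with $\Tr(P_aP_b)=q\delta_{ab}$. Together with $\Id$ they form an orthogonal basis of matrices. Consequently $\sum_aP_a^2=(q^2-1)\Id$, and $\sum_a\bra zP_a\ket z^2=q-1$ for every unit vector $z$. Let $G\coloneqq\sum_Pg_PP$, where $P$ ranges over the $m$-fold tensor products of these matrices and the $g_P$ are independent standard real Gaussians.

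For each unit product vector $z$, the value $\bra zG\ket z$ is a centered Gaussian of variance $(q-1)^m$. The expected maximum modulus of $K$ such variables is at most $\sqrt{2\ln(2K)}$ standard deviations. So Claim~\ref{claim:net} gives
\[
  \E w(G)\le2\sqrt{6qm\ln(9m)}\;(q-1)^{m/2}.
\]

Next put $v\coloneqq(q^2-1)^m$, so that $\E\Tr G^2=q^mv$. By Wick's formula and the inequality $\Tr(PQPQ)\le\Tr(P^2Q^2)$,
\[
  \E\Tr G^4=\sum_{P,Q}\bigl(2\Tr(P^2Q^2)+\Tr(PQPQ)\bigr)\le3q^mv^2 .
\]
H\"older's inequality gives $\E\Tr G^2\le(\E\|G\|_1)^{2/3}(\E\Tr G^4)^{1/3}$, so $\E\|G\|_1\ge q^m\sqrt{v/3}$.

Some sample has $\|G\|_1/w(G)\ge\E\|G\|_1/\E w(G)$. Rescaling that sample proves the first statement, since $2\sqrt{18}<9$.

For $q=4$, take the $P_a$ to be the two-qubit Pauli matrices. Then $\Gamma$ only changes signs of the $g_P$, so $\E\|G^\Gamma\|_1=\E\|G\|_1$. The same argument applies.
\end{proof}

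Taking $q=d$ and $m=n$, and using Claim~\ref{claim:witness}, we get
\begin{equation}\label{eq:direct}
  \frac{\|G\|_1}{\|G\|_\SEP}\ \ge\ \frac{(d+1)^{n/2}}{9\sqrt{dn\ln(9n)}} .
\end{equation}
The gain over $\sqrt D=d^{n/2}$ fades as $d$ grows. To retain a constant gain per party, we use a swap to make two large parties act as a single four-dimensional party.

\begin{lemma}\label{lem:swap}
For all $k,m\ge1$, there is a nonzero traceless Hermitian $\Delta$ on $2m$ parties of dimension $2k$ with
\[
  \frac{\|\Delta\|_1}{\|\Delta\|_\SEP}\ \ge\ \frac{(\sqrt5\,k)^m}{18\sqrt{m\ln(9m)}} .
\]
\end{lemma}

\begin{proof}
Write each party as $\C^2\otimes\C^k$, and group the parties into $m$ pairs. Let $F$ swap the two copies of $\C^k$ within a pair. Take $G$ from the second statement of Lemma~\ref{lem:gauss}, acting on the $m$ pairs of qubits, and set
\[
  \Delta\coloneqq G^\Gamma\otimes F^{\otimes m},\qquad W\coloneqq\Id\otimes F^{\otimes m}.
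\]

Consider one pair, with vectors $x=\sum_s\ket s\otimes x_s$ and $y=\sum_t\ket t\otimes y_t$. Define $\mu\in\C^2\otimes\C^2$ by $\mu_{st}\coloneqq\braket{y_t}{x_s}$. For every two-qubit operator $A$,
\[
  \bra{x\otimes y}A^\Gamma\otimes F\ket{x\otimes y}
  =\sum_{s,t,s',t'}\bra{st'}A\ket{s't}\,\braket{x_s}{y_{t'}}\braket{y_t}{x_{s'}}
  =\bra\mu A\ket\mu .
\]
Now let $z$ be a product vector of all $2m$ parties, and let $\nu\coloneqq\mu_1\otimes\dots\otimes\mu_m$ be the corresponding vector. By linearity,
\[
  |\bra z\Delta\ket z|=|\bra\nu G\ket\nu|\le\|\nu\|^2=\bra zW\ket z .
\]
Claim~\ref{claim:witness} gives $\|\Delta\|_\SEP\le\Tr W=(4k)^m$. On the other hand, $\|\Delta\|_1=k^{2m}\|G^\Gamma\|_1$. The bound now follows from Lemma~\ref{lem:gauss}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hiding}]
The first statement of (a) follows from \eqref{eq:main} and $\|X\|_2\ge2^{-n/2}\|X\|_1$. The second is \eqref{eq:direct} with $d=2$.

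For (b) with $d\le19$, use \eqref{eq:direct}, noting that $d+1\ge\frac{20}{19}d$ and $9\sqrt{19}<40$. For $d\ge20$, use Lemma~\ref{lem:swap} with $m=n/2$ and $k=\lfloor d/2\rfloor$, extending by zero if $d$ is odd. In this range $\sqrt5\,k\ge\frac{\sqrt5}2\cdot\frac{20}{21}d\ge\frac{20}{19}d$.
\end{proof}

\subsection{The Pseudopure States}

In this subsection all parties are qubits, so $D=2^n$. The letter $C$ denotes absolute constants. Note that every fully separable state $\rho$ satisfies $|\Tr(H\rho)|\le w(H)$ for every operator $H$.

\begin{proof}[Proof of Theorem~\ref{thm:pure}(a)]
For a Pauli string $P$, let $|P|$ be its weight, and put $\psi_P\coloneqq\bra\psi P\ket\psi$. One operator will give both bounds:
\[
  H\coloneqq\frac1D\sum_P3^{|P|}\psi_PP .
\]
For a unit product vector $z$,
\[
  \bra zH\ket z=\bra\psi A_z\ket\psi,\qquad\text{where }A_z\coloneqq\bigotimes_i\bigl(3\ketbra{z_i}{z_i}-\Id\bigr).
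\]
Each factor has eigenvalues $2$ and $-1$. So $\Tr A_z=1$, $\|A_z\|_2=5^{n/2}$, and $\|A_z\|_\infty=2^n$.

\emph{Values on product states.} Write $\psi=g/\|g\|$ with $g$ a standard complex Gaussian vector. In an eigenbasis of $A_z$, the number $\bra gA_z\ket g$ is a weighted sum of independent exponential variables. Bernstein's inequality gives
\[
  \Pr\Bigl[\,|\bra gA_z\ket g-1|>C\bigl(5^{n/2}\sqrt u+2^nu\bigr)\Bigr]\le2e^{-u}.
\]
Take $u=5n\ln(9n)$, and apply a union bound over the net of Claim~\ref{claim:net}. Also $\|g\|^2\ge D/2$ with probability $1-o(1)$. Since $2<\sqrt5$, we conclude that with probability $1-o(1)$,
\begin{equation}\label{eq:wH}
  w(H)\le C\sqrt{n\ln n}\;5^{n/2}/D .
\end{equation}

\emph{Separability.} Let $z$ be a product of independent Haar-random qubits. For one qubit and any $2\times2$ matrix $B$, we have $2\E\bigl[\Tr\bigl(B(3\ketbra zz-\Id)\bigr)\ketbra zz\bigr]=B$. Taking tensor products gives the expansion used in~\cite{BCJ99}:
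\[
  \Id/D+t\ketbra\psi\psi=\E_z\bigl[(1+tD\bra zH\ket z)\,\ketbra zz\bigr].
\]
The coefficients are nonnegative for $t=1/(D\,w(H))$. Hence $p^*(\psi)\ge t/(1+t)$, which by \eqref{eq:wH} is at least $n^{-1}5^{-n/2}$ for large $n$.

\emph{Entanglement.} For $P\ne\Id$, the variable $(1+\psi_P)/2$ has the $\mathrm{Beta}(D/2,D/2)$ distribution, whose density is $O(\sqrt D)$. So $\Pr[\psi_P^2<1/(nD)]=O(n^{-1/2})$. Give $P$ the mass $3^{|P|}$; the total mass is $10^n$. By Markov's inequality, with probability $1-o(1)$ at least half of the mass lies on strings with $\psi_P^2\ge1/(nD)$. In that event,
\[
  \bra\psi H\ket\psi=\frac1D\sum_P3^{|P|}\psi_P^2\ \ge\ \frac{(5/2)^n}{2n}.
\]
Since $\Tr H=1$, we have $\Tr(H\rho_p)\ge p\bra\psi H\ket\psi$. If $\rho_p$ is separable, the left side is at most $w(H)$. Together with \eqref{eq:wH}, this gives $p^*(\psi)\le n^25^{-n/2}$ for large $n$.
\end{proof}

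Haar-random states are not the worst case. We can do better by polarizing the rows and the columns of the witness in opposite directions.

\begin{proof}[Proof of Theorem~\ref{thm:pure}(b)]
Consider the orthonormal matrices $E_0=\Id/\sqrt2$, $E_1=\sigma_3/\sqrt2$, $E_2=\ketbra01$, and $E_3=\ketbra10$. Fix nonnegative numbers $c_0,\dots,c_3$ with
\begin{equation}\label{eq:c}
  c_0^2+c_1^2=2,\qquad c_2^2+c_3^2=2c_1^2 .
\end{equation}
For a qubit state $z$ with Bloch vector $b$, these constraints give
\begin{equation}\label{eq:flat}
  \sum_{a=0}^3c_a^2|\bra zE_a\ket z|^2=\frac{c_0^2+c_1^2b_3^2}2+\frac{(c_2^2+c_3^2)(1-b_3^2)}4=1 .
\end{equation}
For $a\in\{0,1,2,3\}^n$, let $E_a$ be the corresponding tensor product and $c_a$ the corresponding product. Let $g,h\in\C^D$ be independent standard complex Gaussian vectors, and define
\[
  H\coloneqq\sum_ac_a\bra hE_a^\dagger\ket g\,E_a .
\]

\emph{Values on product states.} By \eqref{eq:flat}, for each unit product vector $z$ we have $\bra zH\ket z=\bra hB_z\ket g$ with $\|B_z\|_2=1$. In singular-vector bases this is $\sum_js_j\overline{h_j}g_j$ with $\sum_js_j^2=1$. Bernstein's inequality shows that its modulus exceeds $Cu$ with probability at most $4e^{-u}$. A union bound over the net of Claim~\ref{claim:net}, followed by integration of the tail, gives
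\[
  \bigl(\E w(H)^2\bigr)^{1/2}\le Cn\ln(9n).
\]

\emph{Operator norm.} For $\lambda\in[0,1]$, let $\tau\coloneqq\operatorname{diag}(\lambda,1-\lambda)$ and $\tau'\coloneqq\operatorname{diag}(1-\lambda,\lambda)$. Put $u\coloneqq(\sqrt\tau)^{\otimes n}g$ and $v\coloneqq(\sqrt{\tau'})^{\otimes n}h$. Then $\E\|u\|^2\|v\|^2=1$ and $\E\bra uH\ket v=\beta^n$, where
\[
  \beta=\sum_{a=0}^3c_a\Tr\bigl(E_a^\dagger\sqrt\tau\,E_a\sqrt{\tau'}\bigr)
  =\sqrt{\lambda(1-\lambda)}\,(c_0+c_1)+\lambda c_2+(1-\lambda)c_3 .
\]
Write $t\coloneqq2\lambda(1-\lambda)\in[0,\frac12]$. Maximize $\beta$ subject to \eqref{eq:c}, first over $(c_2,c_3)$ and then over $(c_0,c_1)$. This gives
\[
  \beta^2=2\Bigl[\tfrac t2+\bigl(\sqrt{t/2}+\sqrt{2(1-t)}\bigr)^2\Bigr]=4-2t+4\sqrt{t(1-t)} .
\]
At $t=\frac12(1-1/\sqrt5)$ we get $\beta^2=3+\sqrt5$.

Now $\E\bigl[\|H\|_\infty\|u\|\|v\|\bigr]\ge\beta^n$, while Cauchy--Schwarz gives $\E\bigl[w(H)\|u\|\|v\|\bigr]\le Cn\ln(9n)$. So some sample has $\|H\|_\infty/w(H)\ge\beta^n/(Cn\ln(9n))$.

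\emph{The state.} Write this sample as $H_1+\mathrm iH_2$ with $H_1,H_2$ Hermitian. One of $\pm H_1,\pm H_2$, call it $H'$, has a unit eigenvector $\psi$ with eigenvalue at least $\|H\|_\infty/2$. We have $w(H')\le w(H)$. Since $\Id/D$ is separable,
\[
  \Tr(H'\rho_p)\ \ge\ p\|H\|_\infty/2-w(H).
\]
If $\rho_p$ is separable, the left side is at most $w(H)$. Hence $p^*(\psi)\le4w(H)/\|H\|_\infty$, as required.
\end{proof}

\begin{remark}\label{rem:affine}
Suppose a separable two-outcome test accepts every $\rho$ with probability $a+b\bra\psi\rho\ket\psi$. Exchanging the outcomes if necessary, assume $b\ge0$. The accepting operator is $a\Id+b\ketbra\psi\psi$, with $a,b\in[0,1]$. Adding $(1-a)\Id$ shows that $\Id+b\ketbra\psi\psi$ is separable. So $b/(D+b)\le p^*(\psi)$, and therefore $b\le2D\,p^*(\psi)$. By Theorem~\ref{thm:pure}(a), this is at most $2n^2(4/5)^{n/2}$ for all but an $o(1)$ fraction of targets.
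\end{remark}

\end{document}
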